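\documentclass[a4paper,12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{{\bf A Nearest-Point Proof of the Formula for the Radius of Robust
Feasibility}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goberna, Jeyakumar, Li and Vicente-P\'erez proved that the radius of robust
feasibility of a linear program under ball uncertainty equals the distance from
the origin to the hypographical set of its constraints. We give a short proof
from first principles: one inequality is Cauchy--Schwarz, and for the other we
write down a robust feasible point, using the point of that set nearest to the
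origin. The proof applies to any number of constraints, finite or not, and shows
when the radius is attained. We then give a short proof of the same authors'
characterization of robust weakly efficient solutions under rank-one objective
uncertainty.
\end{abstract}

\section{Introduction}

Consider a multi-objective linear program with nominal data,
\begin{equation*}
(\overline{P})\quad \text{V-}\min \left\{ \overline{C}x:
\overline{a}_{j}^{\top }x\geq \overline{b}_{j},\ j\in J\right\} ,
\end{equation*}
in which the vector $\overline{C}x\in \R^{m}$ is minimized over $x\in \R^{n}$,
and $J$ is a nonempty index set. When the pairs
$(\overline{a}_{j},\overline{b}_{j})\in \R^{n+1}$ are known only up to an error
of Euclidean norm at most $\alpha $, robust optimization \cite{BEN09} requires
$x$ to satisfy the constraints whatever the errors are. The supremum of the
values of $\alpha $ for which such an $x$ exists is the \emph{radius of robust
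feasibility}.

For finite $J$, Goberna, Jeyakumar, Li and Vicente-P\'erez
\cite[Theorem 3]{GJLV} identified this radius with the distance from the origin
to the hypographical set of \cite{CLPT05}. They had obtained a semi-infinite
version under a regularity condition in \cite{GJLV14}. Later work treats compact
convex uncertainty sets \cite{CJ17}, mixed-integer problems \cite{LST22} and
conic programs \cite{GJL21}; see the survey \cite{GJLV22}. The most direct
earlier proof that we know of is the linear case of \cite{GJL21}. Like the
original one, it starts from a dual criterion for the infeasibility of an
infinite linear system, and needs a further lemma to remove the closure that
appears in that criterion.

This suggests three questions.

\begin{itemize}
\item[I.] (\emph{Proving the formula directly}) Can the radius be found without
certifying the infeasibility of any system by a dual criterion?

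\item[II.] (\emph{Exhibiting robust feasible points}) Which point is feasible
below the radius, and is there one at the radius itself?

\item[III.] (\emph{Identifying robust solutions}) Does the other principal
result of \cite{GJLV}, on rank-one objective uncertainty, also have a direct
proof?
\end{itemize}

Our main purpose is to answer the first question, which is done by the proof of
Theorem \ref{th:radius}. The second is answered by Corollary \ref{cor:points},
and the third in Section \ref{sec:rank}. No result of the papers above is used
in the proofs.

\section{Radius of robust feasibility}

\label{sec:radius}

Let $\langle \cdot ,\cdot \rangle $, $\Vert \cdot \Vert $ and $\mathbb{B}_{n+1}$
be the Euclidean inner product, norm and closed unit ball of $\R^{n+1}$, and put
\begin{equation*}
z_{j}:=(\overline{a}_{j},\overline{b}_{j}),\quad j\in J,\qquad e:=(0_{n},-1).
\end{equation*}
The setting of \cite{GJLV} is $J=\{1,\ldots ,p\}$, but finiteness will play no
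role. For $\alpha \geq 0$, the robust counterpart of $(\overline{P})$ is
\begin{equation*}
(P_{\alpha })\quad \text{V-}\min \left\{ \overline{C}x:a^{\top }x\geq b,\
\forall (a,b)\in z_{j}+\alpha \mathbb{B}_{n+1},\ j\in J\right\} .
\end{equation*}
The radius of robust feasibility and the \emph{hypographical set} are
\begin{equation*}
\rho :=\sup \{\alpha \geq 0:(P_{\alpha })\text{ is feasible}\},\qquad
H:=\mathrm{conv}\{z_{j}:j\in J\}+\R_{+}e.
\end{equation*}

\begin{theorem}[Radius of robust feasibility]
\label{th:radius} If $(\overline{P})$ is feasible, then $\rho =d(0_{n+1},H)$.
\end{theorem}

\begin{proof}
Put $\delta :=d(0_{n+1},H)$. For $y=(x,-1)$, the minimum of
$a^{\top }x-b=\langle (a,b),y\rangle $ over the ball
$z_{j}+\alpha \mathbb{B}_{n+1}$ is $\langle z_{j},y\rangle -\alpha \Vert y\Vert $.
The positive multiples of the vectors $(x,-1)$ are exactly the $y$ with
$\langle e,y\rangle >0$. Hence $(P_{\alpha })$ is feasible if and only if some
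$y\in \R^{n+1}$ satisfies
\begin{equation}
\langle e,y\rangle >0\quad \text{and}\quad \langle z_{j},y\rangle \geq
\alpha \Vert y\Vert \ \text{ for all }j\in J.  \label{eq:feas}
\end{equation}

If \eqref{eq:feas} holds, then $y\neq 0_{n+1}$ and
$\alpha \Vert y\Vert \leq \langle z,y\rangle \leq \Vert z\Vert \,\Vert y\Vert $
for every $z\in H$. So $\alpha \leq \delta $, which proves $\rho \leq \delta $.

Conversely, by hypothesis some $y_{0}$ satisfies \eqref{eq:feas} with
$\alpha =0$. Thus $\rho \geq 0$, and it remains to solve \eqref{eq:feas} when
$0\leq \alpha <\delta $. Let $h$ be a point of least norm in the closed convex
set $\mathrm{cl}\,H$, so that $\Vert h\Vert =\delta $. For
$z\in \mathrm{cl}\,H$, the function $t\mapsto \Vert h+t(z-h)\Vert ^{2}$ attains
its minimum on $[0,1]$ at $0$, whence $\langle z-h,h\rangle \geq 0$. Taking
$z=h+e$ and $z=z_{j}$ gives
\begin{equation}
\langle e,h\rangle \geq 0\quad \text{and}\quad \langle z_{j},h\rangle \geq
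\delta ^{2}\ \text{ for all }j\in J.  \label{eq:near}
\end{equation}
Therefore, for every $\varepsilon >0$, the vector $y:=h+\varepsilon y_{0}$
satisfies $\langle e,y\rangle >0$ and $\langle z_{j},y\rangle \geq \delta ^{2}$
for all $j$. Since $\delta ^{2}>\alpha \Vert h\Vert $, we have
$\delta ^{2}\geq \alpha \Vert y\Vert $ for small $\varepsilon $, and then $y$
solves \eqref{eq:feas}.
\end{proof}

\begin{remark}
The proof in \cite{GJLV} has three ingredients:

\begin{itemize}
\item[(a)] the theorem that a possibly infinite linear system is inconsistent
exactly when $(0_{n},1)$ lies in the closed convex cone generated by its
coefficient vectors \cite[Theorem 4.4]{GL98};

\item[(b)] a lemma, proved by separation and a case analysis of sequences of
multipliers, that removes this closure at the cost of enlarging the balls
\cite[Lemma 2]{GJLV};

\item[(c)] a computation of the distance from the nominal data to the set of
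inconsistent finite systems.
\end{itemize}

The route through \cite[Theorem 3.1 and Corollary 3.1]{GJL21} avoids (c) but
keeps versions of (a) and (b), namely Proposition 2.1(a) and Lemma 3.1 there.
The proof above needs none of the three. Its only existence statement is that a
nonempty closed subset of $\R^{n+1}$ has a point of least norm, and it requires
no regularity condition when $J$ is infinite. It also covers $\delta =0$. The
argument in \cite{GJLV} asserts that $\delta >0$, but the feasible system
$\{x\geq 0,\ -x\geq 0\}$ has $0_{2}\in H$.
\end{remark}

\begin{remark}
The individual steps are classical, and we claim only their combination.
Minimizing a constraint over its ball is the standard reformulation of robust
linear programming \cite{BEN09}, and the radius is approached from the primal
side, by fractional programming, in \cite{LST22}. The inequalities
\eqref{eq:near} are the usual optimality conditions for a nearest point (see
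e.g. \cite{W76}). The closest model for the argument is the fact that a positive
margin of a homogeneous system equals the distance from the origin to the convex
hull of its coefficient vectors; see \cite[Proposition 1]{RP16}, where it is
derived from the minimax theorem. An inhomogeneous system imposes the additional
strict inequality $\langle e,y\rangle >0$. We secure it by adding
$\varepsilon y_{0}$, which is the familiar way of tilting a vertical hyperplane,
as in the proof of \cite[Theorem 12.1]{R70}.
\end{remark}

Because the proof is constructive, it also answers Question II.

\begin{corollary}[Robust feasible points]
\label{cor:points} Let $x_{0}$ be feasible for $(\overline{P})$, suppose that
$\rho >0$, and let $h=(a^{\ast },b^{\ast })$ be the point of least norm in
$\mathrm{cl}\,H$. Then $b^{\ast }\leq 0$, and the following statements hold.

\begin{itemize}
\item[(i)] If $0\leq \alpha <\rho $ and
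$\varepsilon :=(\rho -\alpha )/\Vert (x_{0},-1)\Vert $, then
$(a^{\ast }+\varepsilon x_{0})/(\varepsilon -b^{\ast })$ is feasible for
$(P_{\alpha })$.

\item[(ii)] The problem $(P_{\rho })$ is feasible if and only if $b^{\ast }<0$.
In that case its only feasible point is $-a^{\ast }/b^{\ast }$.
\end{itemize}
\end{corollary}

\begin{proof}
We have $\Vert h\Vert =\rho $ by Theorem \ref{th:radius}, and $b^{\ast }\leq 0$
by \eqref{eq:near}.

(i) The vector $y:=h+\varepsilon (x_{0},-1)$ satisfies
$\alpha \Vert y\Vert \leq \alpha (2\rho -\alpha )\leq \rho ^{2}$, so it solves
\eqref{eq:feas} as before. Divide it by $\varepsilon -b^{\ast }>0$.

(ii) If $b^{\ast }<0$, then \eqref{eq:near} shows that $y=h$ solves
\eqref{eq:feas} with $\alpha =\rho $. Conversely, let $x$ be feasible for
$(P_{\rho })$ and put $y:=(x,-1)$. The inequality
$\langle z,y\rangle \geq \rho \Vert y\Vert $ holds on $H$, hence on
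$\mathrm{cl}\,H$, and so
$\langle h,y\rangle \geq \Vert h\Vert \,\Vert y\Vert $. By the equality case of
Cauchy--Schwarz, $h$ is a positive multiple of $(x,-1)$. Thus $b^{\ast }<0$ and
$x=-a^{\ast }/b^{\ast }$.
\end{proof}

Both alternatives in (ii) occur, as the next example shows.

\begin{example}[Attainment of the radius]
The data of \cite[Example 5]{GJLV} are
\begin{gather*}
z_{1}=(-2,-1,-2,-6),\quad z_{2}=(-1,-2,-2,-6), \\
z_{3}=(-1,0,0,-3),\quad z_{4}=(0,-1,0,-3),\quad z_{5}=(0,0,-1,-3).
\end{gather*}
Let $h:=\frac{1}{3}(z_{3}+z_{4}+z_{5})=(-\frac{1}{3},-\frac{1}{3},-\frac{1}{3},-3)\in H$.
Then $\Vert h\Vert ^{2}=\frac{28}{3}$, $\langle e,h\rangle =3$, and each
$\langle z_{j},h\rangle $ is $\frac{59}{3}$ or $\frac{28}{3}$. Hence
$\langle z,h\rangle \geq \Vert h\Vert ^{2}$ on $H$, so $h$ is the point of least
norm. This recovers the value $\rho =\sqrt{28/3}$, and shows that
$(P_{\rho })$ has the single feasible point
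$(-\frac{1}{9},-\frac{1}{9},-\frac{1}{9})$.

For the single constraint $x\geq 0$ on $\R$, we have $h=(1,0)$ and $\rho =1$.
The constraint of $(P_{1})$ reads $x\geq \sqrt{x^{2}+1}$ and has no solution.
Here $\langle e,h\rangle =0$, so the term $\varepsilon y_{0}$ in the proof of
Theorem \ref{th:radius} cannot be omitted.
\end{example}

\section{Rank-1 objective matrix uncertainty}

\label{sec:rank}

We turn to Question III. Let $\mathcal{V}_{1},\ldots ,\mathcal{V}_{p}$ be
nonempty subsets of $\R^{n+1}$, which determine the convex set
\begin{equation*}
X:=\{x\in \R^{n}:a^{\top }x\geq b,\ \forall (a,b)\in \mathcal{V}_{j},\
j=1,\ldots ,p\}.
\end{equation*}
Given $u\in \R_{+}^{m}$ and $v\in \R^{n}$, the objective matrix ranges, as in
\cite{GLP13} and \cite{GJLV}, over
\begin{equation*}
C_{t}:=\overline{C}+tuv^{\top },\quad t\in \lbrack 0,1].
\end{equation*}
Strict inequalities between vectors are meant in every component.

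\begin{definition}[Robust weakly efficient solution]
A point $\overline{x}\in X$ is \emph{robust weakly efficient} if, for each
$t\in \lbrack 0,1]$, no $x\in X$ satisfies $C_{t}x<C_{t}\overline{x}$.
\end{definition}

We write $\Delta _{m}:=\{\lambda \in \R_{+}^{m}:\sum_{i}\lambda _{i}=1\}$ and
denote the normal cone by $N(X,\overline{x})$, so that
$g\in -N(X,\overline{x})$ means $g^{\top }(x-\overline{x})\geq 0$ for all
$x\in X$. The \emph{characteristic cone} $K$ is the convex cone generated by
$e$ and $\mathcal{V}_{1},\ldots ,\mathcal{V}_{p}$. The next statement is
\cite[Theorem 7]{GJLV}. (In the last display of that theorem,
$\tilde{\mu}_{j}a_{j}$ is a misprint for $\tilde{\mu}_{j}\tilde{a}_{j}$.)

\begin{theorem}[Robust weakly efficient solutions]
\label{th:rank} For $\overline{x}\in X$, statements (i) and (ii) below are
equivalent. If every $\mathcal{V}_{j}$ is convex and $K$ is closed, they are
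also equivalent to (iii).

\begin{itemize}
\item[(i)] The point $\overline{x}$ is robust weakly efficient.

\item[(ii)] For each $C\in \{C_{0},C_{1}\}$ there is $\lambda \in \Delta _{m}$
with $C^{\top }\lambda \in -N(X,\overline{x})$.

\item[(iii)] For each $C\in \{C_{0},C_{1}\}$ there are
$\lambda \in \Delta _{m}$, $(a_{j},b_{j})\in \mathcal{V}_{j}$ and
$\mu _{j}\geq 0$ with
\begin{equation*}
C^{\top }\lambda =\sum_{j=1}^{p}\mu _{j}a_{j}\quad \text{and}\quad
\mu _{j}(a_{j}^{\top }\overline{x}-b_{j})=0,\ j=1,\ldots ,p.
\end{equation*}
\end{itemize}
\end{theorem}

\begin{proof}
(i)$\Rightarrow $(ii). The convex set $C(X-\overline{x})$ misses the open
negative orthant. Separating the two gives $\lambda \neq 0_{m}$ with
$\lambda ^{\top }s\leq \lambda ^{\top }C(x-\overline{x})$ for all $s<0_{m}$ and
$x\in X$. The left side is bounded above, so $\lambda \in \R_{+}^{m}$, and we
scale $\lambda $ into $\Delta _{m}$. Letting $s\rightarrow 0_{m}$ gives (ii).

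(ii)$\Rightarrow $(i). Suppose that $C_{t}w<0_{m}$, where
$t\in \lbrack 0,1]$, $w=x-\overline{x}$ and $x\in X$. As $u\in \R_{+}^{m}$, the
components of $C_{t}w=\overline{C}w+t(v^{\top }w)u$ are either all
nondecreasing or all nonincreasing in $t$. Hence $Cw<0_{m}$ for $C=C_{0}$ or
for $C=C_{1}$. Then $\lambda ^{\top }Cw<0$ for every
$\lambda \in \Delta _{m}$, contrary to (ii).

(iii)$\Rightarrow $(ii). For $x\in X$ we have
$\lambda ^{\top }C(x-\overline{x})=\sum_{j}\mu _{j}(a_{j}^{\top }x-b_{j})\geq 0$.

(ii)$\Rightarrow $(iii). Put $g:=C^{\top }\lambda $,
$q:=(g,g^{\top }\overline{x})$ and $\overline{y}:=(\overline{x},-1)$. Then
$\langle q,\overline{y}\rangle =0$, and
$\langle \cdot ,\overline{y}\rangle \geq 0$ on $K$. Suppose that $q\notin K$.
Separating $q$ from the closed convex cone $K$ gives $y$ with
$\langle q,y\rangle <0$ and $\langle \cdot ,y\rangle \geq 0$ on $K$. The vector
$y+\overline{y}$ has the same two properties, and it is a positive multiple of
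some $(x,-1)$ because $\langle e,y+\overline{y}\rangle \geq 1$. The two
properties then give $g^{\top }(x-\overline{x})<0$ and $x\in X$, contrary to
(ii).

So $q\in K$. Since each $\mathcal{V}_{j}$ is convex, each
$\R_{+}\mathcal{V}_{j}$ is a convex cone, and we can write
$q=\mu _{0}e+\sum_{j=1}^{p}\mu _{j}(a_{j},b_{j})$ with
$(a_{j},b_{j})\in \mathcal{V}_{j}$ and $\mu _{0},\ldots ,\mu _{p}\geq 0$. Thus
$g=\sum_{j=1}^{p}\mu _{j}a_{j}$ and
\begin{equation*}
0=\langle q,\overline{y}\rangle =\mu _{0}+\sum_{j=1}^{p}\mu _{j}
(a_{j}^{\top }\overline{x}-b_{j}).
\end{equation*}
Every term on the right is nonnegative, and so every term vanishes.
\end{proof}

\begin{remark}
The simplification here lies in (ii)$\Rightarrow $(i). In \cite{GJLV}, a
multiplier is constructed for each $C_{t}$ by combining the two endpoint
multipliers with weights that are rational functions of $t$. We instead move a
dominating point to an endpoint, in the spirit of Bitran's reduction of interval
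objectives to extreme matrices \cite{B80}. The other implications are the
standard scalarization and Farkas arguments. The corresponding results are
quoted in \cite{GJLV}; we have written the arguments out so that
Theorem \ref{th:rank} rests only on the separation of convex sets in finite
dimension.
\end{remark}

\end{document}
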